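\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bd}{\mathrm{bdry}\,}
\newcommand{\epi}{\mathrm{epi}\,}
\newcommand{\gh}{\mathrm{graph}\,}

\numberwithin{equation}{section}

\title[Strict differentiability of topological hypersurfaces]{Strict Hadamard differentiability of sets bounded by a topological hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a closed set $S$ in a real normed space $X$ and a boundary point $\bar x$ adherent to the interior of $S$. Suppose that $\bd S$ is a topological hypersurface near $\bar x$ and, if $\dim X=\infty$, that it is compactly epi-Lipschitzian at $\bar x$. We prove that the Clarke tangent cone $T(\bd S,\bar x)$ contains a closed hyperplane if and only if $S$ is locally the epigraph of a Lipschitz function which is strictly Hadamard differentiable at the corresponding point. Thus the epi-Lipschitz property, assumed in a theorem of Jourani and Sene, becomes a conclusion. The compactness hypothesis cannot be omitted in any infinite dimensional Banach space. In finite dimension, continuity at $\bar x$ of the contingent cone to $\bd S$ is a further equivalent condition. For finite dimensional topological manifolds in a Banach space, the Clarke cone criterion holds in dimension one, in codimension one, and in the presence of a bi-Lipschitz chart. It fails, even for graphs of H\"older mappings, whenever dimension and codimension are both at least two.
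\end{abstract}

\maketitle

\section{Introduction}
Given a closed set $S$ in a real normed space $X$ and a point $\bar x\in S$, the {\it Clarke tangent cone} $T(S,\bar x)$ consists of the vectors $v$ for which
$$\frac{d_S(x+tv)}{t}\longrightarrow 0\quad\mbox{as } x\to\bar x \mbox{ in } S \mbox{ and } t\to0^+,$$
where $d_S$ is the distance to $S$. Equivalently, whenever $x_n\to\bar x$ in $S$ and $t_n\to0^+$, one can find $v_n\to v$ with $x_n+t_nv_n\in S$ for large $n$ (see \cite{Cl}). A large Clarke cone thus guarantees that a set has many points. It does not prevent the set from having several sheets.

Characterizations of smoothness by tangent cones exclude multiple sheets in various ways. One way is to start from a Lipschitz graph. Rockafellar \cite{R85} showed that a Lipschitzian manifold in $\R^n$ is strictly smooth at a point exactly when its Clarke cone there has the dimension of the manifold. In Banach spaces, Jourani and Sene \cite{JS} proved that a closed set $S$ which is epi-Lipschitzian at a boundary point $\bar x$ is strictly Hadamard differentiable there if and only if $T(S,\bar x)$ contains a closed hyperplane, and if and only if $T(\bd S,\bar x)$ is a closed hyperplane. They also treated graphs of Lipschitz mappings on finite dimensional spaces.

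A second way is to control the secants through the paratingent cone, as Bigolin and Greco \cite{BG}, Jubin \cite{Ju} and Gfrerer \cite{Gf} do in finite dimension. In particular, by \cite[Proposition 3.1]{Gf}, a locally closed set whose Clarke and paratingent cones agree at a point is a Lipschitz graph, strictly differentiable at that point. A third way is to require flat and continuously varying tangent cones at {\it all} points, together with a metric condition. Ghomi and Howard \cite{GH} use a density bound in codimension one, and definable sets are studied in \cite{KLN,RS}.

Our aim is to show that, in codimension one, a topological hypothesis and the Clarke cone at a {\it single} point are enough. Let $M$ be a topological hypersurface near $\bar x$. By this we mean either a topological manifold of codimension one in a finite dimensional space, possibly wildly embedded, or a subset of any normed space with two locally connected sides (Definition \ref{hyp}). In infinite dimension, assume also that $M$ is compactly epi-Lipschitzian at $\bar x$. We prove that if $T(M,\bar x)$ contains a closed hyperplane, then $M$ is a Lipschitz graph in a whole neighbourhood of $\bar x$, strictly Hadamard differentiable at $\bar x$ (Theorem \ref{mainM}).

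Taking $M=\bd S$, with $\bar x$ adherent to the interior of $S$, gives Theorem \ref{main}. Its assumptions hold for every epi-Lipschitz set, and it contains \cite[Theorems 4.2 and 4.4]{JS}. In this generality the condition on $T(S,\bar x)$ alone is no longer sufficient: the hyperplane has to be Clarke tangent to the closure of the complement as well. We also show that a topological hypersurface in a finite dimensional space is strictly differentiable exactly at the points where its contingent cone is continuous, with no condition on the shape or the dimension of that cone.

Section 2 collects the tools we need. In Section 3 we prove the key result: a topological hypersurface which is the graph of a real-valued multifunction with the Aubin property is locally the graph of a function. Section 4 contains the characterizations, with examples on the role of their hypotheses. Section 5 determines in which finite dimensions and in which codimensions the criterion remains true for topological manifolds.

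\section{Tools from nonsmooth analysis}
All spaces are real, and products carry the maximum norm. We write $B(x,r)$ for an open ball and $\B_X$ for the closed unit ball of $X$. A hyperplane is a vector subspace of codimension one. Two sets {\it coincide near} $x$ if they have the same intersection with some neighbourhood of $x$. The notions below are local and are preserved by translations and by isomorphisms of normed spaces.

The {\it contingent cone} $K(M,\bar x)$ is the set of limits of quotients $(x_n-\bar x)/t_n$, where $x_n\in M$ and $t_n\to0^+$. The {\it paratingent cone} $P(M,\bar x)$ is the set of limits of quotients $(x_n-x'_n)/t_n$, where $x_n,x_n'\to\bar x$ in $M$ and $t_n\to0^+$. Clearly $T(M,\bar x)\subset K(M,\bar x)\subset P(M,\bar x)$. If $M$ is closed and $\dim X<\infty$, then, with limits in the sense of Painlev\'e and Kuratowski,
\begin{equation}\label{KT}
T(M,\bar x)=\liminf_{M\ni x\to\bar x}K(M,x),\qquad \limsup_{M\ni x\to\bar x}K(M,x)\subset P(M,\bar x).
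\end{equation}
The equality is \cite[Theorem 6.26]{RW}, and the inclusion follows from a diagonal argument.

A closed set $S$ is {\it epi-Lipschitzian} at $\bar x$ if there are $v\neq 0$ and $\gamma>0$ with $S\cap B(\bar x,\gamma)+tB(v,\gamma)\subset S$ for $t\in\,]0,\gamma[$. For $\bar x\in\bd S$ this holds if and only if $S$ coincides near $\bar x$ with a set
\begin{equation}\label{rep}
\{\bar x+u+zv:\ u\in E,\ z\geq f(u)\},
\end{equation}
where $E$ is a closed hyperplane, $v\notin E$, and $f$ is Lipschitz near $0$ with $f(0)=0$ (see \cite{R79} and \cite[Section 3]{JS}). Following \cite{BS}, a set $M$ is {\it compactly epi-Lipschitzian} (CEL) at $\bar x$ if there are $\gamma>0$ and a compact set $C$ such that
$$M\cap B(\bar x,\gamma)+t\B_X\subset M+tC\quad\forall\,t\in\,]0,\gamma[.$$
In finite dimension this always holds, with $C=\B_X$. The graph of a real $\ell$-Lipschitz function is CEL, with $C=\{0\}\times[-1-\ell,1+\ell]$.

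A mapping $f$ between normed spaces is {\it strictly Hadamard differentiable} at $0$ if there is a continuous linear mapping $Df(0)$ such that
$$\frac{f(u_n+t_nh_n)-f(u_n)}{t_n}\longrightarrow Df(0)h\quad\mbox{whenever } u_n\to0,\ t_n\to0^+,\ h_n\to h.$$

\begin{definition}\label{def}
As in \cite{JS}, a closed set $S$ is {\it strictly Hadamard differentiable} at $\bar x\in\bd S$ if it has a representation \eqref{rep} in which $f$ is strictly Hadamard differentiable at $0$.

Let $X=E\oplus Y$ be a topological direct sum. A set $M$ is a {\it Lipschitz graph over $E$ along $Y$} near $\bar x$ if it coincides near $\bar x$ with $\{\bar x+u+f(u):u\in N\}$, where $N$ is a neighbourhood of $0$ in $E$ and $f:N\to Y$ is Lipschitz with $f(0)=0$. If this holds for some decomposition with $f$ strictly Hadamard differentiable at $0$, we call $M$ a {\it strictly Hadamard differentiable manifold} at $\bar x$, of dimension $\dim E$. When $\dim Y=1$ we say {\it hypersurface} instead of manifold.
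\end{definition}

The first lemma is known (compare \cite{R85} and the proof of \cite[Theorem 5.2]{JS}).

\begin{lemma}\label{lipcase}
Let $E$ and $Y$ be normed spaces, let $f$ be a Lipschitz mapping from a neighbourhood of $0$ in $E$ to $Y$ with $f(0)=0$, and put $M=\gh f$.
\begin{itemize}
\item[(a)] If $E\times\{0\}\subset T(M,0)$, then $f$ is strictly Hadamard differentiable at $0$ and $Df(0)=0$.
\item[(b)] If $f$ is strictly Hadamard differentiable at $0$, then $T(M,0)=P(M,0)=\gh Df(0)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $u_n\to0$, $t_n\to0^+$ and $h_n\to h$. There are $(h_n',k_n)\to(h,0)$ with $f(u_n+t_nh_n')=f(u_n)+t_nk_n$. If $\ell$ is a Lipschitz constant of $f$, then
$$t_n^{-1}\|f(u_n+t_nh_n)-f(u_n)\|\leq\|k_n\|+\ell\|h_n-h_n'\|\longrightarrow0.$$
(b) The vectors $\big(h,\,t_n^{-1}(f(u_n+t_nh)-f(u_n))\big)$ show that $\gh Df(0)\subset T(M,0)$. Any $(h,k)\in P(M,0)$ is a limit of vectors $\big(h_n,\,t_n^{-1}(f(u_n+t_nh_n)-f(u_n))\big)$ with $u_n\to0$ and $t_n\to0^+$, so $k=Df(0)h$.
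\end{proof}

We say that a set $M\subset E\times Y$ containing $0$ has the {\it Aubin property} at $0$ with constant $\kappa>0$ if, for some $r>0$,
\begin{equation}\label{aubin}
\begin{gathered}
\forall\,(u,z)\in M\cap B(0,r),\quad\forall\,u'\in E \mbox{ with } \|u'\|<r,\\
\exists\,z'\in Y:\quad (u',z')\in M,\quad \|z'-z\|\leq\kappa\|u'-u\|.
\end{gathered}
\end{equation}
This is the usual Aubin property of the multifunction with graph $M$. The next lemma is a criterion of a familiar type (see \cite{AF,JT}), and its proof is the Lyusternik--Graves iteration.

\begin{lemma}\label{graves}
Let $E$ be a normed space, $Y$ a Banach space and $M\subset E\times Y$ a closed set with $0\in M$ and $E\times\{0\}\subset T(M,0)$.
\begin{itemize}
\item[(a)] If $M$ is CEL at $0$, it has the Aubin property at $0$ with some constant.
\item[(b)] If $\dim E<\infty$, it has the Aubin property at $0$ with every constant $\kappa>0$.
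\end{itemize}
\end{lemma}
\begin{proof}
In both cases there are $\gamma>0$ and a compact set $C\subset E\times Y$ with
$$M\cap B(0,\gamma)+t(\B_E\times\{0\})\subset M+tC\quad\forall\,t\in\,]0,\gamma[.$$
In case (b) we take $C=\B_E\times\{0\}$. Put $\mu=\max\{\|s\|:(c,s)\in C\}$ and fix $\varepsilon\in\,]0,1/2]$. Applying the definition of $T(M,0)$ to a finite $\varepsilon/2$-net of the projection of $C$ on $E$, we find $\delta_0>0$ such that
\begin{equation}\label{net}
d_M(y+t(c,0))<\varepsilon t\quad\forall\,y\in M\cap B(0,\delta_0),\ t\in\,]0,\delta_0[,\ (c,s)\in C.
\end{equation}
Choose $\delta\in\,]0,\gamma[$ with $\delta(2+\max_{w\in C}\|w\|)<\delta_0$.

Let $(u,z)\in M\cap B(0,\delta)$ and $0<t:=\|u'-u\|<\delta$. We can write $(u',z)=y+t(c,s)$ with $y\in M$ and $(c,s)\in C$. Then $\|y\|<\delta_0$ and $y+t(c,0)=(u',z-ts)$. By \eqref{net} there is $(u_1,z_1)\in M$ with
\begin{equation}\label{step}
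\|u_1-u'\|\leq t/2,\qquad\|z_1-z\|\leq(\mu+\varepsilon)t.
\end{equation}
Such a point trivially exists when $t=0$ too.

Put $\kappa=2(\mu+\varepsilon)$ and $r=\delta/(3+2\kappa)$. Let $(u_0,z_0)\in M\cap B(0,r)$, $\|u'\|<r$ and $t=\|u'-u_0\|<2r$. Repeated use of \eqref{step} gives $(u_k,z_k)\in M$ with
$$\|u_k-u'\|\leq2^{-k}t,\qquad\|z_{k+1}-z_k\|\leq(\mu+\varepsilon)2^{-k}t.$$
The construction never stops, because these inequalities yield $\|u_k\|<3r<\delta$ and $\|z_k\|<r+2\kappa r<\delta$. The sequence $(z_k)$ converges to some $z'$ with $\|z'-z_0\|\leq\kappa t$, and $(u',z')\in M$ since $M$ is closed. In case (b) we have $\mu=0$, so $\kappa=2\varepsilon$ is as small as we wish.
\end{proof}

\section{Topological hypersurfaces}
We now introduce the sets that will replace boundaries of epi-Lipschitz sets. An open set $U$ is {\it locally connected at} a point $x$ of its closure if, for every neighbourhood $W$ of $x$, there is a neighbourhood $W'$ of $x$ such that $U\cap W'$ lies in a connected subset of $U\cap W$.

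\begin{definition}\label{hyp}
A closed set $M\subset X$ is a {\it topological hypersurface near} $\bar x\in M$ if one of the following holds for some open neighbourhood $\Omega$ of $\bar x$.
\begin{itemize}
\item[(H1)] $\dim X=n+1<\infty$ and $M\cap\Omega$ is homeomorphic to an open subset of $\R^n$.
\item[(H2)] $\Omega\setminus M$ is the union of two disjoint open sets $U_1$ and $U_2$, every $x\in M\cap\Omega$ is adherent to both, and both are locally connected at every such $x$.
\end{itemize}
\end{definition}

Condition (H2) holds for a closed hyperplane and is preserved by local homeomorphisms of the ambient space. Hence it holds for the graph of any continuous real function, and in particular for the boundary of a closed epi-Lipschitz set.

We shall use invariance of domain \cite[Theorem 2B.3]{Ha}: a continuous injection between topological manifolds (without boundary) of the same finite dimension is open.

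\begin{lemma}\label{nobranch}
Let $M\subset E\times\R$ and $\Omega$ be as in Definition \ref{hyp}. Then $M\cap\Omega$ has empty interior. Moreover, let $\Gamma$ be the graph of a continuous real function $f$ on an open subset of $E$, and let $x\in\Gamma\cap M\cap\Omega$. If one of the sets $\Gamma$ and $M$ contains the other in a neighbourhood of $x$, then they coincide near $x$.
\end{lemma}
\begin{proof}
Under (H1) both assertions follow from invariance of domain, since $\Gamma$ and $M\cap\Omega$ are $n$-manifolds.

Assume (H2). The first assertion holds because every point of $M\cap\Omega$ is adherent to $U_1$. Write $x=(u_0,f(u_0))$ and put
$$W=\{(u,z):\|u-u_0\|<\eta,\ |z-f(u)|<\eta\},$$
with $\eta$ so small that $f$ is defined on $B(u_0,\eta)$, $W\subset\Omega$, and the assumed inclusion holds in $W$. The set $W\setminus\Gamma$ consists of two disjoint connected open sets $W^+$ and $W^-$, lying above and below $\Gamma$.

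Suppose that $\Gamma\cap W\subset M$. There is an open neighbourhood $W'\subset W$ of $x$ such that each $U_i\cap W'$ lies in a connected subset of $W\setminus\Gamma$, hence in $W^+$ or in $W^-$. The union of these two sets is dense in $W'$, and $W'$ meets both $W^+$ and $W^-$. So they lie on opposite sides of $\Gamma$. Every point of $M\cap W'$ is adherent to both, and therefore belongs to $\Gamma$.

Suppose that $M\cap W\subset\Gamma$. If some $p\in\Gamma\cap W$ were outside $M$, then $W^+\cup\{p\}\cup W^-$ would be a connected dense subset of $W\setminus M$. This is impossible, since $U_1$ and $U_2$ split $W\setminus M$ into two nonempty open parts.
\end{proof}

Here is the key result. Its first step, the passage to an extreme sheet, is used by Ghomi and Howard in the proof of \cite[Theorem 1.1]{GH}. In their setting the vertical fibres are discrete from the outset, because all tangent cones are non-vertical hyperplanes. Here the fibres might a priori have accumulation points or contain intervals, and Steps 2 to 4 rule this out.

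\begin{theorem}\label{key}
Let $E$ be a normed space and let $M\subset E\times\R$ be a closed set which is a topological hypersurface near $0$. If $M$ has the Aubin property at $0$ with constant $\kappa$, then $M$ coincides near $0$ with the graph of a $\kappa$-Lipschitz function defined on a neighbourhood of $0$ in $E$.
\end{theorem}
\begin{proof}
Let $r$ and $\Omega$ be as in \eqref{aubin} and Definition \ref{hyp}. Fix $a\in\,]0,r[$ with $a\B_{E\times\R}\subset\Omega$, and $\rho\in\,]0,a]$ with $\kappa\rho\leq a/4$. For $u$ in the ball $O=B(0,\rho)$ of $E$, define the compact set
$$G(u)=\{z\in[-a,a]:(u,z)\in M\}\cup\{-a,a\}.$$
The graph of $G$ is closed in $O\times\R$. Projecting the number $z'$ of \eqref{aubin} on $[-a,a]$, and taking $z'=z$ if $z=\pm a$, we get
\begin{equation}\label{haus}
\forall\,u,u'\in O,\ \forall\,z\in G(u),\ \exists\,z'\in G(u'):\quad|z'-z|\leq\kappa\|u'-u\|.
\end{equation}

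By a {\it selection} on an open ball $N\subset O$ we mean a $\kappa$-Lipschitz function $f$ with $f(u)\in G(u)$ for all $u\in N$. A point $(u,z)$ with $|z|<a$ is called {\it regular} if it lies on the graph of a selection $f$. By Lemma \ref{nobranch}, the sets $M$, $\gh G$ and $\gh f$ then coincide near $(u,z)$. In particular $z$ is isolated in $G(u)$. We have to show that $(0,0)$ is regular.

\medskip
\noindent{\it Step 1. If $u_0\in O$ and $c\in\,]-a,a[\,\setminus G(u_0)$, then $f(u)=\min(G(u)\cap[c,a])$ is a selection on some ball centred at $u_0$.}

Since $\gh G$ is closed, there are $\eta>0$ and a ball $N$ centred at $u_0$ such that $G(u)$ misses $[c-\eta,c+\eta]$ for $u\in N$, and $\kappa\,\mathrm{diam}\,N\leq\eta$. Let $u,u'\in N$. By \eqref{haus} some $z'\in G(u')$ satisfies $|z'-f(u)|\leq\kappa\|u'-u\|\leq\eta$. As $f(u)>c+\eta$, we have $z'>c$. Hence $f(u')\leq z'\leq f(u)+\kappa\|u'-u\|$, and we may exchange $u$ and $u'$.

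\medskip
\noindent{\it Step 2. Let $f>-a$ be a selection on a ball $N$. Put
$$f^+(u)=\begin{cases}\min\{z\in G(u):z>f(u)\}&\mbox{if } f(u)<a,\\ a&\mbox{if } f(u)=a.\end{cases}$$
Then $f^+$ is a selection on the same ball $N$.}

If $f(u)<a$, the point $(u,f(u))$ is regular, so the minimum exists and $f^+(u)>f(u)$. Suppose that $f(u_0)<a$. By regularity there is $\eta>0$, with $c:=f(u_0)+\eta<a$, such that for all $u$ near $u_0$
$$|f(u)-f(u_0)|<\eta\quad\mbox{and}\quad G(u)\cap[f(u_0)-\eta,c]=\{f(u)\}.$$
For these $u$ we have $c\notin G(u)$ and $f^+(u)=\min(G(u)\cap[c,a])$. By Step 1, $f^+$ is locally $\kappa$-Lipschitz on the open set $\{f<a\}$.

Now let $u,u'\in N$. If $f<a$ on the segment $[u,u']$, a subdivision of this segment gives $|f^+(u)-f^+(u')|\leq\kappa\|u-u'\|$. Otherwise $f$ takes the value $a$ on the segment, so $f(u)$ and $f(u')$ are at least $a-\kappa\|u-u'\|$. Since $f\leq f^+\leq a$, the same inequality for $f^+$ follows.

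\medskip
\noindent{\it Step 3. Let $D=\{u\in O:G(u)\neq[-a,a]\}$. If $u_0\in D$, $z\in G(u_0)$ and $|z|<a$, then $(u_0,z)$ is regular.}

Pick $c\in\,]-a,a[\,\setminus G(u_0)$. After a reflection of the last coordinate we may assume that $z>c$. Let $f_0$ be the selection given by Step 1 on a ball $N$, and put $f_{k+1}=f_k^+$. By Step 2, $(f_k)$ is a nondecreasing sequence of selections on the fixed ball $N$. Its pointwise limit $f_\infty$ is again a selection on $N$, and $f_\infty\geq c>-a$.

If $f_\infty(u_0)<a$, then $(u_0,f_\infty(u_0))$ is regular, so $f_\infty(u_0)$ is isolated in $G(u_0)$. But in this case the numbers $f_k(u_0)\in G(u_0)$ increase strictly to $f_\infty(u_0)$, a contradiction. Hence $f_k(u_0)\to a$. Let $k$ be the first index with $f_k(u_0)\geq z$. The definition of $f_k$ as a minimum gives $f_k(u_0)=z$, so $(u_0,z)$ is regular.

\medskip
\noindent{\it Step 4. We have $0\in D$.}

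The set $D$ is open because $\gh G$ is closed. It is nonempty because $M\cap\Omega$ has empty interior. Suppose that $0\notin D$. Take $w_0\in D$ and let $w_1$ be the first point outside $D$ on the segment from $w_0$ to $0$. Then $w_t:=(1-t)w_0+tw_1\in D$ for $t\in[0,1[$, and $\ell:=\kappa\|w_1-w_0\|\leq a/4$. Put
$$I_t=\Big[-\frac a2+\ell t,\ \frac a2-\ell t\Big],\qquad m(t)=\mathrm{card}\,(G(w_t)\cap I_t).$$
For $t<1$ the set $G(w_t)\cap I_t$ is compact and, by Step 3, discrete. So $m(t)$ is finite. On the other hand $G(w_1)\cap I_1\supset[-a/4,a/4]$. We make two observations.

(i) {\it If $s\in[0,1[$, then $m(t)\leq m(s)$ for all $t>s$ close to $s$.} Indeed, each of the $m(s)$ regular points $(w_s,z)$, $z\in G(w_s)\cap I_s$, has an open neighbourhood in which $\gh G$ meets every vertical line at most once. Since $\gh G$ is closed and $I_s$ is compact, these neighbourhoods cover $\{w_t\}\times(G(w_t)\cap I_s)$ for $t$ close to $s$. Finally $I_t\subset I_s$.

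(ii) {\it If $s\in\,]0,1]$ and $G(w_s)\cap I_s$ contains $j$ distinct points, $j$ finite, then $m(t)\geq j$ for all $t<s$ close to $s$.} Indeed, by \eqref{haus} each of these points is within $\ell(s-t)$ of a point of $G(w_t)$. The points so obtained lie in $I_t$, and they are distinct when $s-t$ is small.

By (ii) with $s=1$, the set $\{t\in[0,1[\,:m(t)>m(0)\}$ is nonempty. Let $s$ be its infimum. Then $m(s)\leq m(0)$: this is trivial if $s=0$, and follows from (ii) otherwise. By (i), $m(t)\leq m(0)$ also for all $t>s$ close to $s$. This contradicts the definition of $s$.

\medskip
Steps 3 and 4 show that $(0,0)$ is regular.
\end{proof}

In finite dimension this gives a criterion for Lipschitz regularity. Let $N_L(M,\bar x)$ denote the limiting normal cone, that is, the upper limit of the negative polars of $K(M,x)$ as $x\to\bar x$ in $M$.

\begin{corollary}
Let $M\subset\R^{n+1}$ be a closed set which is a topological hypersurface near $\bar x$, and let $v\neq0$. Then $M$ is a Lipschitz graph over $v^\perp$ along $\R v$ near $\bar x$ if and only if $N_L(M,\bar x)\cap v^\perp=\{0\}$.
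\end{corollary}
\begin{proof}
We may take $\bar x=0$ and $v=(0,1)\in\R^n\times\R$. The Mordukhovich criterion \cite[Theorem 9.40]{RW} states that the closed set $M$ has the Aubin property at $0$ if and only if $(u^*,0)\in N_L(M,0)$ implies $u^*=0$. A Lipschitz graph has the Aubin property, and Theorem \ref{key} gives the converse.
\end{proof}

\begin{remark}
In Theorem \ref{key} the Aubin property cannot be weakened to openness of the projection $M\to E$. Take $E=\C$, and let $M$ be the image of $\R\times\R$ under the homeomorphism of $\C\times\R$ which fixes $\{0\}\times\R$ and sends $(u,z)$ to $(ue^{iz/|u|},z)$ for $u\neq0$. The fibre of $M$ over $\rho e^{i\theta}\neq0$ is $\rho(\theta+\pi\mathbb Z)$, and the fibre over $0$ is $\R$. These fibres depend continuously on the base point, so the projection is open. Yet $M$ contains a vertical line. Related collapsing phenomena occur for uniform quotient mappings of the plane \cite{JLPS}.
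\end{remark}

\section{Strict Hadamard differentiability in codimension one}
Two examples indicate what can be expected without the epi-Lipschitz assumption. First let
$$S_1=\{(u,z)\in\R^2\times\R:|z|\geq u_1^2+u_2^2\},$$
a variant of an example in \cite[Section 2.2]{Gf}. Its boundary consists of two tangent paraboloids, so it is not a graph near $0$, although $T(\bd S_1,0)=\R^2\times\{0\}$. The complement of $S_1$ is locally connected at every boundary point. Thus local connectedness of only one side would not suffice in (H2).

Next let
$$S_2=\{(u,z)\in\R\times\R:|z|\geq\max(u,0)^2\}.$$
Its boundary is an arc with a cusp at $0$, so $S_2$ is not epi-Lipschitzian there. Still $\R\times\{0\}\subset T(S_2,0)$, because near $0$ a horizontal step of length $t$ is compensated by a vertical step of length $o(t)$. Thus a hyperplane in $T(S,\bar x)$ alone does not suffice, and we look at the cone to the boundary.

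\begin{theorem}\label{mainM}
Let $M$ be a closed subset of a normed space $X$. Assume that $M$ is a topological hypersurface near $\bar x$ and is CEL at $\bar x$, the latter being automatic if $\dim X<\infty$. The following are equivalent:
\begin{itemize}
\item[$1)$] $M$ is a strictly Hadamard differentiable hypersurface at $\bar x$;
\item[$2)$] $T(M,\bar x)$ contains a closed hyperplane;
\item[$3)$] $T(M,\bar x)$ is a closed hyperplane.
\end{itemize}
In this case, for $H=T(M,\bar x)$ and every $v\notin H$, the set $M$ is a Lipschitz graph over $H$ along $\R v$ near $\bar x$, and the representing function has strict Hadamard derivative zero at $0$.
\end{theorem}
\begin{proof}
Lemma \ref{lipcase}(b) gives $1)\Rightarrow3)$, and $3)\Rightarrow2)$ is trivial. Let $H\subset T(M,\bar x)$ be a closed hyperplane and $v\notin H$. Since $H$ is closed, $(u,z)\mapsto u+zv$ is an isomorphism of $H\times\R$ onto $X$. So we may assume that $X=H\times\R$ and $\bar x=0$. By Lemma \ref{graves}(a), $M$ has the Aubin property at $0$. By Theorem \ref{key}, it coincides near $0$ with the graph of a Lipschitz function $f$. By Lemma \ref{lipcase}(a), $f$ is strictly Hadamard differentiable at $0$ with $Df(0)=0$. This proves $2)\Rightarrow1)$ and the last assertion.
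\end{proof}

We can now state the main result for sets. We write $S'$ for the closure of $X\setminus S$.

\begin{theorem}\label{main}
Let $S$ be a closed subset of a normed space $X$, and let $\bar x\in\bd S$ be adherent to $\mathrm{int}\,S$. Assume that $\bd S$ is a topological hypersurface near $\bar x$ and is CEL at $\bar x$. The following are equivalent:
\begin{itemize}
\item[$1)$] $S$ is epi-Lipschitzian and strictly Hadamard differentiable at $\bar x$;
\item[$2)$] $T(\bd S,\bar x)$ contains a closed hyperplane;
\item[$3)$] $T(\bd S,\bar x)$ is a closed hyperplane;
\item[$4)$] $T(S,\bar x)\cap T(S',\bar x)$ contains a closed hyperplane.
\end{itemize}
\end{theorem}
\begin{proof}
The equivalence of $2)$ and $3)$ is part of Theorem \ref{mainM}.

$2)\Rightarrow1)$. By Theorem \ref{mainM} we may assume that $X=H\times\R$, $\bar x=0$, and that $\bd S$ agrees with $\gh f$ in
$$W=\{(u,z):\|u\|<\eta,\ |z-f(u)|<\eta\},$$
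where $f$ is Lipschitz and strictly Hadamard differentiable at $0$. The two parts of $W$ above and below the graph are connected and miss $\bd S$. So each of them lies in $\mathrm{int}\,S$ or in $X\setminus S$. Since $W$ meets both of these sets, one part lies in each. After a reflection of the last coordinate if necessary, $S\cap W=\epi f\cap W$.

$1)\Rightarrow4)$. We may assume that $\bar x=0$ and that, near $0$, the sets $S$ and $S'$ are the epigraph and the hypograph of a function $f$ as in Definition \ref{def}. Let $(u_n,z_n)\to0$ in one of them, and let $t_n\to0^+$. For every $h$, the point
$$\big(u_n+t_nh,\ z_n+f(u_n+t_nh)-f(u_n)\big)$$
lies in the same set for large $n$. Hence both cones contain the closed hyperplane $\gh Df(0)$.

$4)\Rightarrow2)$. Let $h$ belong to both cones, let $x_n\to\bar x$ in $\bd S=S\cap S'$, and let $t_n\to0^+$. There are $h_n,h_n'\to h$ with $x_n+t_nh_n\in S$ and $x_n+t_nh_n'\in S'$. The segment between these two points is connected, so it meets $S\cap S'$. Therefore $h\in T(\bd S,\bar x)$.
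\end{proof}

\begin{remark}
By \eqref{rep}, all the assumptions of Theorem \ref{main} hold when $S$ is epi-Lipschitzian at $\bar x\in\bd S$. They are therefore necessary for $1)$, and together with $2)$ they characterize strict Hadamard differentiability among all closed sets. For an epi-Lipschitz set one also has the classical identity $T(S',\bar x)=-T(S,\bar x)$. Indeed, the Clarke cone to the epigraph of a Lipschitz function $f$ is the epigraph of the Clarke derivative $f^\circ(0;\cdot)$, and $(-f)^\circ(0;h)=f^\circ(0;-h)$ (see \cite{Cl}). Condition $4)$ then says that $T(S,\bar x)$ contains a closed hyperplane, and we recover \cite[Theorems 4.2 and 4.4]{JS}.
\end{remark}

The next result shows that the CEL assumption is needed in every Banach space in which it is not automatic.

\begin{proposition}\label{celneeded}
Let $E$ be an infinite dimensional Banach space. There is a continuous function $g:E\to\R$ with $g(0)=0$ such that $S=\epi g$ satisfies $T(\bd S,0)=E\times\{0\}$ but is not epi-Lipschitzian at $0$.
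\end{proposition}
\begin{proof}
By the Josefson--Nissenzweig theorem \cite[Chapter XII]{Di}, there are unit vectors $e_k^*\in E^*$ converging weak$^*$ to $0$. Choose $e_k\in E$ with $\langle e_k^*,e_k\rangle=1$ and $\|e_k\|\leq2$. Put $r_k=4^{-k}$, choose $u_k\in E$ with $\|u_k\|=4r_k$, and define
$$g_k(u)=\max\big\{0,\ r_k^2-r_k\|u-u_k\|-k|\langle e_k^*,u-u_k\rangle|\big\},\qquad g=\sum_{k\geq1}g_k.$$
The function $g_k$ vanishes outside $A_k=\{u:3r_k\leq\|u\|\leq5r_k\}$. For $w\neq0$, the ball $B(w,\|w\|/4)$ meets at most one $A_k$. It follows that $0\leq g(u)\leq\|u\|^2$ and that $g$ is continuous. In particular $\bd S=\gh g$ and $T(\bd S,0)\subset K(\bd S,0)\subset E\times\{0\}$.

For the reverse inclusion, let $h\in E$, $w_n\to0$ and $t_n\to0^+$. We need $h_n\to h$ such that $\Delta_n:=|g(w_n+t_nh_n)-g(w_n)|=o(t_n)$. We divide the indices into three classes.
\begin{itemize}
\item If $t_n\geq\|w_n\|^{3/2}$, take $h_n=h$. Then $\Delta_n\leq(t_n^{2/3}+t_n\|h\|)^2=o(t_n)$.
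\item If $t_n<\|w_n\|^{3/2}$ and $B(w_n,\|w_n\|/4)$ meets no $A_k$, take $h_n=h$. For large $n$ the point $w_n+t_nh$ lies in this ball, and $\Delta_n=0$.
\item If $t_n<\|w_n\|^{3/2}$ and the ball meets $A_k$, with $k=k_n$, take $h_n=h-\langle e_k^*,h\rangle e_k$. Along these indices $k_n\to\infty$, so $h_n\to h$. For large $n$ the point $w_n+t_nh_n$ lies in the ball, on which $g=g_k$. Since $\langle e_k^*,h_n\rangle=0$, we get $\Delta_n\leq r_{k_n}t_n\|h_n\|=o(t_n)$.
\end{itemize}
Thus $T(\bd S,0)=E\times\{0\}$.

If $S$ were epi-Lipschitzian at $0$, its boundary would be CEL there. Theorem \ref{mainM} with $v=(0,1)$ would then show that $g$ is Lipschitz near $0$. This is false, since $g(u_k)-g(u_k+se_k)\geq ks$ for small $s>0$.
\end{proof}

We turn to the contingent cone. In \cite[Corollary 5.4]{JS}, continuity of this cone is combined with a Lipschitz assumption and with a condition on its dimension. For topological hypersurfaces neither is needed. The category argument below goes back to Choquet's comparison of contingent and paratingent cones \cite{Ch}.

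\begin{theorem}\label{cont}
Let $\dim X<\infty$, and let $M\subset X$ be a closed set which is a topological hypersurface near $\bar x$. Then $M$ is a strictly Hadamard differentiable hypersurface at $\bar x$ if and only if $x\rightrightarrows K(M,x)$ is continuous at $\bar x$ relative to $M$.
\end{theorem}
\begin{proof}
If $M$ is a strictly Hadamard differentiable hypersurface at $\bar x$, then $T(M,\bar x)=K(M,\bar x)=P(M,\bar x)$ by Lemma \ref{lipcase}(b), and continuity follows from \eqref{KT}.

Conversely, continuity and \eqref{KT} show that $T(M,\bar x)$ equals
$$\Lambda:=\limsup_{M\ni x\to\bar x}K(M,x).$$
By Theorem \ref{mainM} it suffices to find a hyperplane in $\Lambda$. We may assume that $\Lambda\neq X$, and then that $X=E\times\R$ with $(0,1)\notin\Lambda$. Let $\Omega$ be as in Definition \ref{hyp}. There is $\varepsilon>0$ such that, for every small enough open neighbourhood $W\subset\Omega$ of $\bar x$,
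$$K(M,x)\cap(\varepsilon\B_E\times\{1\})=\emptyset\quad\forall\,x\in M\cap W.$$
Fix such a $W$, and put
$$Q_k=\{(h,s):\|h\|<\varepsilon s,\ s<1/k\},\qquad M_k=\{x\in M:(x+Q_k)\cap M=\emptyset\}.$$
The sets $M_k$ are closed, since the $Q_k$ are open. They cover $M\cap W$, since $\varepsilon\B_E$ is compact. By Baire's theorem there are $k$, a point $x_0\in M\cap W$ and a ball $V\subset W$ centred at $x_0$, of diameter less than $1/k$, with $M\cap V\subset M_k$.

Any two points $(u,z)$ and $(u',z')$ of $M\cap V$ then satisfy $|z-z'|\leq\|u-u'\|/\varepsilon$. A real Lipschitz function on a subset of $E$ extends to a Lipschitz function on $E$, so $M\cap V$ lies in the graph of such a function. By Lemma \ref{nobranch}, $M$ coincides with this graph near $x_0$. Rademacher's theorem now gives a point $x\in M\cap W$ at which $K(M,x)$ is a hyperplane. Since $W$ is arbitrarily small and the set of hyperplanes of $X$ is compact, $\Lambda$ contains a hyperplane.
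\end{proof}

Theorems \ref{mainM} and \ref{cont} apply at once to graphs of continuous functions.

\begin{corollary}
Let $\dim X<\infty$, let $g:X\to\R$ be continuous, and put $\bar z=(\bar x,g(\bar x))$. The following are equivalent:
\begin{itemize}
\item[$1)$] $\gh g$ is a strictly Hadamard differentiable hypersurface at $\bar z$;
\item[$2)$] $T(\gh g,\bar z)$ is a subspace isomorphic to $X$;
\item[$3)$] $x\rightrightarrows K(\gh g,(x,g(x)))$ is continuous at $\bar x$.
\end{itemize}
The function $g$ itself is Lipschitz near $\bar x$ and strictly Hadamard differentiable at $\bar x$ if and only if these conditions hold and $(0,1)\notin T(\gh g,\bar z)$.
\end{corollary}

\section{Strict Hadamard differentiability in higher codimension}
We finally consider finite dimensional topological manifolds of any codimension. The graph of a Lipschitz mapping on a finite dimensional space, which is the case studied in \cite[Theorem 5.2]{JS}, has a bi-Lipschitz chart and so falls under (c) below.

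\begin{theorem}\label{higher}
Let $M$ be a closed subset of a Banach space $X$. Let $\varphi$ be a homeomorphism from an open subset of $\R^d$, $d\geq1$, onto a relatively open subset of $M$ containing $\bar x$. Assume one of the following:
\begin{itemize}
\item[(a)] $\dim X=d+1$;
\item[(b)] $d=1$;
\item[(c)] $\varphi$ is bi-Lipschitz.
\end{itemize}
Then $M$ is a strictly Hadamard differentiable manifold of dimension $d$ at $\bar x$ if and only if $T(M,\bar x)$ contains a subspace $L$ of dimension $d$. In this case $T(M,\bar x)=L$.
\end{theorem}
\begin{proof}
The necessity and the last assertion follow from Lemma \ref{lipcase}(b), and case (a) is contained in Theorem \ref{mainM}. For the sufficiency in the other cases, choose a closed complement $Y$ of $L$ and assume that $X=L\times Y$ and $\bar x=0=\varphi(0)$. By Lemma \ref{lipcase}(a), it is enough to show that $M$ is a Lipschitz graph over $L$ along $Y$ near $0$.

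(b) Identify $L$ with $\R$. By Lemma \ref{graves}(b), property \eqref{aubin} holds with $\kappa=1$ and some $r$, which we take so small that $M\cap r\B_X$ is compact. Let $Z$ be the projection of this compact set on $Y$, and put $b=r/2$. For each $n$, starting from $0$ and applying \eqref{aubin} $n$ times in each direction, we obtain points
$$(jb/n,z_j)\in M\quad(|j|\leq n),\qquad z_0=0,\qquad\|z_{j+1}-z_j\|\leq b/n.$$
Define $f_n:[-b,b]\to Z$ by $f_n(t)=z_{\lfloor nt/b\rfloor}$. Then $f_n(0)=0$ and
$$\|f_n(t)-f_n(t')\|\leq|t-t'|+b/n,\qquad d_M(t,f_n(t))\leq b/n.$$
Let $f$ be a cluster point of $(f_n)$ in the compact product space $Z^{[-b,b]}$. It is $1$-Lipschitz, it vanishes at $0$, and its graph lies in $M$. By invariance of domain, this graph is a neighbourhood of $0$ in $M$.

(c) Write $\varphi=(p,q)$, and let $\lambda$ be a Lipschitz constant for both $\varphi$ and $\varphi^{-1}$. By Lemma \ref{graves}(b), property \eqref{aubin} holds with $\kappa=1/(2\lambda^2)$ and some $r$. Take an open ball $O$ centred at $0$ in the domain of $\varphi$ with $\varphi(O)\subset B(0,r)$.

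Fix $y^*\in\B_{Y^*}$, and let $\xi\in O$ be a point at which $p$ and $y^*\circ q$ are differentiable. Let $h\in L$. For small $t>0$, property \eqref{aubin} provides $\xi_t$ with
$$p(\xi_t)=p(\xi)+th,\qquad\|q(\xi_t)-q(\xi)\|\leq\kappa t\|h\|.$$
The quotients $(\xi_t-\xi)/t$ are bounded, because $\varphi^{-1}$ is Lipschitz. Any cluster point $w$ of these quotients as $t\to0^+$ satisfies $Dp(\xi)w=h$ and $|D(y^*\circ q)(\xi)w|\leq\kappa\|h\|$. Thus $Dp(\xi):\R^d\to L$ is onto, hence bijective, and
$$|D(y^*\circ q)(\xi)w|\leq\kappa\|Dp(\xi)w\|\leq\frac{\|w\|}{2\lambda}\quad\forall\,w\in\R^d.$$
By Rademacher's theorem this holds for almost every $\xi\in O$. So the Lipschitz function $y^*\circ q$ has constant $1/(2\lambda)$ on $O$. Since $y^*$ is arbitrary, so does $q$.

As $\|\varphi(\xi)-\varphi(\xi')\|\geq\|\xi-\xi'\|/\lambda$ in the maximum norm, it follows that $\|p(\xi)-p(\xi')\|\geq\|\xi-\xi'\|/\lambda$ on $O$. By invariance of domain $p(O)$ is open in $L$, and $\varphi(O)$ is the graph of the Lipschitz mapping $q\circ(p|_O)^{-1}$.
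\end{proof}

Outside cases (a) and (b), a topological chart is not enough. The following example is modelled on the classical complex cusp $\zeta^2=w^3$.

\begin{proposition}\label{counter}
Let $X$ be a finite dimensional space and $Y$ a Banach space, both of dimension at least two, and let $\alpha\in\,]0,1[$. There is an $\alpha$-H\"older mapping $g:X\to Y$ with $g(0)=0$ such that $T(\gh g,0)$ is a subspace isomorphic to $X$, while $\gh g$ is not a strictly Hadamard differentiable manifold at $0$.
\end{proposition}
\begin{proof}
First let $X=Y=\C$, and put $g(\zeta)=|\zeta|^{\alpha-2}\zeta^2$, $g(0)=0$. This mapping is positively homogeneous of degree $\alpha$ and smooth away from $0$, so it is $\alpha$-H\"older. With $\beta=1/\alpha>1$, its graph is
$$M=\{(\pm\rho^\beta e^{i\theta/2},\ \rho e^{i\theta}):\rho\geq0,\ \theta\in\R\}.$$
Near each $w\neq0$, the two branches of $g^{-1}$ are smooth, with derivatives of norm $\beta|w|^{\beta-1}$. Both tend to $0$ as $w\to0$. Given $(\zeta,w)\in M$ and $w'\in\C$, continuation along the segment $[w,w']$ therefore yields $\zeta'$ with $(\zeta',w')\in M$ and
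$$|\zeta'-\zeta|\leq\beta\max(|w|,|w'|)^{\beta-1}|w'-w|.$$
Hence $\{0\}\times\C\subset T(M,0)$. Since $|\zeta|=|w|^\beta$ on $M$, we also have $K(M,0)\subset\{0\}\times\C$. So $T(M,0)=\{0\}\times\C$.

On the other hand, $(t,t^\alpha)$ and $(-t,t^\alpha)$ belong to $M$ for all $t>0$. Thus $(1,0)\in P(M,0)\setminus T(M,0)$. By Lemma \ref{lipcase}(b), $M$ is not a strictly Hadamard differentiable manifold at $0$.

In general, write $X=\C\times X_0$ and $Y=\C\times Y_0$, and use the mapping $(\zeta,x_0)\mapsto(g(\zeta),0)$. Up to the order of the factors its graph is $M\times X_0\times\{0\}$. Its Clarke cone at $0$ is $T(M,0)\times X_0\times\{0\}$, which has dimension $\dim X$ and again differs from the paratingent cone.
\end{proof}

Theorem \ref{higher} and Proposition \ref{counter} together determine when the Clarke cone criterion extends from graphs of Lipschitz mappings to graphs of continuous mappings.

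\begin{corollary}
Let $X\neq\{0\}$ be a finite dimensional space and $Y\neq\{0\}$ a Banach space. The following are equivalent:
\begin{itemize}
\item[$1)$] for every continuous $g:X\to Y$, the set $\gh g$ is a strictly Hadamard differentiable manifold at each point where its Clarke tangent cone is a subspace isomorphic to $X$;
\item[$2)$] $\dim X=1$ or $\dim Y=1$.
\end{itemize}
\end{corollary}

\end{document}
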